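# Incomplete Learning from Free Information under Robustness and Time-Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maxmin decision-maker updates her priors one by one, is time-consistent, and decides how long to sample before acting. Does her sample size grow without bound as the cost of sampling vanishes? Suppose that the model is regular parametric, that payoffs are smooth, and that the set of priors lies between two density ratio neighborhoods of one prior, however small. We prove that she then stops almost surely even when data are free, at almost every parameter value where the full-information payoff has nonzero gradient. For a Brownian signal with scalar drift, finitely many actions, and a compact set of priors with common compact support, we characterize the sets of priors under which learning is complete. It is complete in all nontrivial monotone problems exactly when the set has a least and a greatest element in the likelihood ratio order. In a Gaussian version of Ellsberg's experiment with a density ratio class, the problem with free data is solved in closed form. The optimal rule is a repeated significance test.

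## 1 Introduction

A decision-maker (DM) has to choose an action whose payoff depends on an unknown parameter $\theta$. She may first collect data, at cost $c$ per unit of time, and enough data would reveal $\theta$. She has a set of priors, updates each by Bayes' rule, and ranks plans by their worst case. She does so recursively, so that her plans are time-consistent.

This is the model of Epstein and Ji (2022), who solve it for a Brownian signal and two parameter values. They find that, at a given positive cost, enough ambiguity can make it optimal not to sample at all. On that ground they question the view that ambiguity disappears when learning is possible. In their solution, however, the obstacle is the cost. If ambiguity is held fixed and $c\to0$, the sample size tends to infinity and ambiguity does fade away.

We show that this conclusion is reversed in ordinary statistical models. Suppose that $\theta\in\mathbb R^d$, posteriors are asymptotically normal, and payoffs are smooth. Let the set of priors lie between two density ratio neighborhoods of a prior with a density. Then *at almost every $\theta$ where the full-information payoff has nonzero gradient, the optimal sample size is bounded by an almost surely finite random variable that does not depend on $c$* (Theorem 3.1). The neighborhoods may be arbitrarily small. Repeated draws from Ellsberg's urn are a special case.

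The reason is a difference in rates. After $t$ observations, all further data can improve the decision by only $o(t^{-1/2})$. But a time-consistent DM anticipates that the worst-case prior will be chosen afresh as data arrive. This lowers the value of continuing by an amount of order $t^{-1/2}$, which eventually dominates.

Our second result identifies the sets of priors that escape this conclusion. We keep the Brownian signal of Epstein and Ji and finitely many actions, and allow any compact convex set of priors with a common compact support (Theorem 3.3).

- Learning is complete in every nontrivial problem if and only if there is just one prior or there are just two parameter values.
- It is complete in every nontrivial problem with monotone payoffs if and only if *the set has a least and a greatest element in the likelihood ratio order*.
- Let the support be an interval. DM stops almost surely in every problem, at every interior $\theta$ where the best action is unique and its payoff is locally strictly monotone, if and only if the set has neither a least nor a greatest element on any subinterval. Density ratio and contamination classes are of this kind.

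The third result is an explicit solution. With Ellsberg's three bets, a Brownian signal, a density ratio class around a normal prior and free data, *it is optimal to sample until a $z$-statistic first reaches a fixed critical value* (Theorem 3.2). This is the classical example of sampling to a foregone conclusion (Armitage, McPherson and Rowe 1969). Here it is the optimal policy of a DM who is trying to be robust.

We turn to related literature. Marinacci (2002), Epstein and Schneider (2007), and Marinacci and Massari (2019) give conditions under which ambiguity about a parameter vanishes along an exogenous infinite sample. Our question is whether DM chooses to observe that sample. Learning is known to be incomplete in some models where the signals are themselves ambiguous (Epstein and Schneider 2007; Che, Li and Luo 2026) or where experimenting has an opportunity cost (Battigalli et al. 2019). Neither feature is present here. Auster, Che and Mierendorff (2024) study costly sampling with two states and time-inconsistent preferences. Our recursive model comes from Epstein and Schneider (2003) and Chen and Epstein (2002), and its optimal stopping theory from Riedel (2009) and Cheng and Riedel (2013).

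Nearest in spirit is work on the refusal of free information, a possibility that is well known (Wakker 1988; Grünwald and Halpern 2004; Kadane, Schervish and Seidenfeld 2008). Li (2020) characterizes the aversion of recursive preferences to partial information. Epstein and Seo (2011) show that ambiguity, dynamic consistency and symmetry across experiments are in conflict. Lim (2026) determines when conditional maxmin respects Blackwell's order in a single experiment where all priors share one predictive law. The aversion to information that drives our results is thus not new. What we add is its comparison with the instrumental value of an unlimited, fully revealing sample, and conditions under which the aversion prevails with probability one.

Section 2 describes the model and its limit as the cost vanishes. Section 3 states the three results. Section 4 gives the two general theorems behind the almost sure conclusions. Proofs are in §5.

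## 2 Recursive utility and the limit of vanishing cost

The parameter lies in a compact metric space $\Theta$ (except in §3.2) and the action in a compact metric space $A$. The payoff $u:A\times\Theta\to\mathbb R$ is continuous. The data generate a filtration $\{\mathcal G_t\}$ with $\mathcal G_0$ trivial. Write $P^\theta$ for the law of the data given $\theta$. For a prior $\mu$, write $P^\mu$ for the joint law of parameter and data, and $\mu_t$ for the posterior. We use $\vartheta$ as a variable of integration, and $\mu(f)$ for $\int f\,d\mu$.

DM has a convex set of priors $\mathcal M_0$. Her payoff from stopping at $t$, and the *full-information payoff*, are
$$X_t=\sup_{a\in A}\inf_{\mu\in\mathcal M_0}\mu_t(u(a,\cdot)),\qquad w(\theta)=\max_{a\in A}u(a,\theta).$$
A leading example of $\mathcal M_0$ is the density ratio class of DeRobertis and Hartigan (1981),
$$\mathcal D(\nu,K)=\{\mu:\ d\mu\propto g\,d\nu\text{ for some }g\text{ with }1\le g\le K\}.$$

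Time-consistency requires that future data be evaluated with the set $\mathcal P_0$ of laws obtained by pasting together the predictions of different priors. We use two versions. In both, $\mathcal P_0$ contains the law of the data under each $P^\mu$.

**Discrete sampling.** At $t=1,2,\dots$, DM sees an observation with values in a Polish space. We assume $\mathcal M_0\subset\mathcal D(\nu,k)$ for some prior $\nu$ and some $k<\infty$. A law in $\mathcal P_0$ selects a prior at each date, as a countably valued measurable function of the past, and draws the next observation from that prior's predictive distribution. Infima and suprema of random variables are essential ones.

**Brownian sampling.** Here $\Theta\subset\mathbb R$ has at least two points, $A$ is finite, and DM observes $Z_t=\theta t+B_t$ for a standard Brownian motion $B$. We assume that $\mathcal M_0$ is weakly compact and that each member has support $\Theta$. Given $Z_t=z$, the posterior is
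$$\mu_{t,z}(d\vartheta)=e^{\vartheta z-\vartheta^2t/2}\mu(d\vartheta)/L^\mu(t,z),$$
where $L^\mu$ is the normalizing constant. Let $m^\mu(t,z)$ be its mean, and let $\underline m$ and $\overline m$ be the minimum and maximum of $m^\mu$ over $\mathcal M_0$. As in Epstein and Ji, $\mathcal P_0$ consists of the laws under which
$$dZ_t=b_t\,dt+dW_t,\qquad \underline m(t,Z_t)\le b_t\le\overline m(t,Z_t),$$
with $b$ progressively measurable and $W$ a Brownian motion. We have $X_t=X(t,Z_t)$, and the problem can be started at any $(t,z)$.

For $c>0$, DM solves
$$\max_\tau\ \inf_{Q\in\mathcal P_0}E^Q[X_\tau-c\tau]\tag{1}$$
over stopping times with $\sup_QE^Q\tau<\infty$. For $c\ge0$, define
$$V_t^{c,T}=\sup_{t\le\tau\le T}\inf_{Q\in\mathcal P_0}E^Q[X_\tau-c(\tau-t)\mid\mathcal G_t],\qquad V^c_t=\sup_{T\ge t}V_t^{c,T},$$
and let $\tau^c=\inf\{t:V_t^c=X_t\}$. We write $V$ for $V^0$.

**Lemma 2.1.**

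*(a) For $c>0$, $\tau^c$ solves (1), and every solution is almost surely at most $\tau^0$. As $c\downarrow0$, $\tau^c\uparrow\tau^0$.*

*(b) $X_t\le V_t\le\mu_t(w)$ for every $\mu\in\mathcal M_0$.*

*(c) Under discrete sampling, $V_{t\wedge\tau^0}$ is a $P^\mu$-submartingale for every $\mu\in\mathcal M_0$. Under Brownian sampling, $V_t=V(t,Z_t)$ with $V$ lower semicontinuous. Moreover, from any starting point, $V(t,z)\le E^QV(\rho,Z_\rho)$ for every $Q\in\mathcal P_0$ and every bounded stopping time $\rho\le\tau^0$.*

Thus $\tau^0$ is the sample size when information is free. We call learning *complete* if $\tau^0=\infty$ almost surely. On the event $\tau^0<\infty$, no positive cost, however small, and no way of breaking ties leads DM to sample beyond $\tau^0$.

## 3 Optimal learning

### 3.1 Regular statistical models

Consider discrete sampling under three assumptions.

**(N) Neighborhood.** $\mathcal D(\nu,1+\varepsilon)\subset\mathcal M_0\subset\mathcal D(\nu,k)$ for some $\varepsilon>0$ and $k<\infty$.

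**(R) Regularity.** $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\nu$ has a Lebesgue density. Almost surely under $P^\nu$, the mean $\hat\theta_t$ of $\nu_t$ converges to $\theta$, and the law of $\sqrt t(\vartheta-\hat\theta_t)$ under $\nu_t$ has bounded second moments and converges weakly to a nondegenerate normal law.

**(S) Smoothness.** $\nabla_\theta u$ exists and is continuous on $A\times\Theta$.

Assumption (R) is the Bernstein–von Mises property. It holds, by Laplace's method, for multinomial or normal sampling when $\nu$ has a continuous positive density. See Bickel and Yahav (1969) for general smooth models. Under (S), $w$ is Lipschitz and hence differentiable almost everywhere.

**Theorem 3.1.** *Assume discrete sampling, (N), (R) and (S).*

*(i) $P^\theta(\tau^0<\infty)=1$ for $\nu$-almost every $\theta$ with $\nabla w(\theta)\ne0$.*

*(ii) Suppose also that $\nu(\nabla w\neq0)>0$, that each $\nu_t$ is almost surely equivalent to $\nu$, and that no single action is optimal at $\nu$-almost every $\theta$. Then there is $r>0$ such that, for every $c>0$, any action $a$ taken at an optimal stopping time has expected regret $E^\nu[w(\theta)-u(a,\theta)]\ge r$.*

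Under the conditions of (ii), a Bayesian with prior $\nu$ never stops when data are free, because for her $V_t=\nu_t(w)>X_t$.

As an example, let $\frac12+\theta$ be the proportion of red balls in Ellsberg's ambiguous urn, and let $\nu$ be uniform on $[-\frac12,\frac12]$. DM watches draws with replacement for as long as she likes. She then bets on the color of the next draw or on a fair urn. Here $w(\theta)=\frac12+|\theta|$, so under (N) she almost surely stops watching. The payoff is a function of the draws alone. The conclusion therefore holds within recursive multiple-priors utility on one fixed filtration.

### 3.2 Ellsberg's urns and a repeated significance test

For a closed form, take the Brownian signal with $\Theta=\mathbb R$, $\nu=N(0,1/t_0)$ and $\mathcal M_0=\mathcal D(\nu,K)$, where $K>1$. Net of the value of the fair urn, the three bets pay $\theta$, $-\theta$ and $0$. The definitions in §2 still apply, and the proof below does not rely on Lemma 2.1.

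Put $s_t=(t+t_0)^{-1/2}$ and $Y_t=s_tZ_t$, so that $\nu_t=N(s_tY_t,s_t^2)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi(x)=\phi(x)-x(1-\Phi(x))$. Define $\kappa>0$ by
$$\kappa=(K-1)\psi(\kappa).\tag{2}$$
The posterior means fill the interval $s_t[Y_t-\kappa,Y_t+\kappa]$, and $X_t=s_t(|Y_t|-\kappa)^+$.

**Theorem 3.2.** *In this model, the equation*
$$\phi(y-2\kappa)=\kappa\,[\Phi(y-2\kappa)-\Phi(-2\kappa)]\tag{3}$$
*has a unique positive root $y^*$, and $y^*>\kappa$. Moreover,*
$$\tau^0=\inf\{t:\ |Z_t|\ge y^*\sqrt{t+t_0}\},$$
*and $\tau^c\uparrow\tau^0$ as $c\downarrow0$. The time $\tau^0$ is almost surely finite under every $Q\in\mathcal P_0$ and every $P^\theta$, including $\theta=0$. It maximizes $\inf_QE^QX_\tau$ over stopping times that are finite under every $Q$. On stopping, DM bets on the ambiguous urn. Under $P^\nu$ she picks the wrong color with probability $1-\Phi(y^*)$.*

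The cost of continuing is explicit here. Betting on red now is worth $s_t(Y_t-\kappa)$. Planning to bet on red at a distant date is worth, in the limit, only $s_t(Y_t-2\kappa)$. Waiting doubles the ambiguity premium, and DM stops once the option to change her bet is no longer worth this.

The critical value depends only on $K$. Solving (2) and (3) numerically gives:

| $K$ | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|
| $y^*$ | 2.02 | 1.86 | 1.72 | 1.75 |
| probability of the wrong color | 2.2% | 3.1% | 4.2% | 4.0% |

Moderate ambiguity thus produces nearly conventional significance levels. If the urn is in fact fair, DM is sure to find a significant bias and act on it.

### 3.3 The sets of priors under which ambiguity fades

Return to Brownian sampling as defined in §2. For an open interval $J$, write $\mu\preceq_J\mu'$ if
$$\mu(B)\mu'(B')\ge\mu(B')\mu'(B)$$
for all Borel sets $B,B'\subset J$ with $B$ entirely to the left of $B'$. This is the likelihood ratio order on $J$. It is preserved by updating and by conditioning on a subinterval, and it implies stochastic dominance of the conditional laws (Shaked and Shanthikumar 2007, §1.C).

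A prior $\mu\in\mathcal M_0$ is *least on $J$* if $\mu\preceq_J\mu'$ for all $\mu'\in\mathcal M_0$. *Greatest* is defined similarly. When no interval is named, $J=\mathbb R$.

A problem $(A,u)$ is *nontrivial* if no action is optimal at every $\theta$. It is *monotone* if each $u(a,\cdot)$ is nondecreasing or nonincreasing. An interior point $\theta$ is *regular* for the problem if exactly one action is optimal at $\theta$ and $w$ is strictly monotone near $\theta$.

**Theorem 3.3.** *Assume Brownian sampling.*

*(a) Learning is complete in every nontrivial problem if and only if $\mathcal M_0$ is a singleton or $\Theta$ has two points.*

*(b) Learning is complete in every nontrivial monotone problem if and only if $\mathcal M_0$ has a least and a greatest element.*

*(c) Let $\Theta$ be an interval. Then $P^\theta(\tau^0<\infty)=1$ for every problem and every regular $\theta$ if and only if there is no open subinterval on which $\mathcal M_0$ has a least or a greatest element.*

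Part (a) shows that two-point models are exceptional. Part (b) tells a modeler how to keep complete learning. For example, the set of priors proportional to $e^h\nu$, with $h$ having a given Lipschitz bound, has both extreme elements. Sufficiency in (b) rests on the familiar fact that an extreme drift is the worst case for a monotone payoff (Chen and Epstein 2002; Cheng and Riedel 2013).

The condition in (c) holds whenever $\mathcal M_0\supset\mathcal D(\nu,K)$ with $K>1$. Suppose that $\mu$ were least on $J$. Comparing it with the prior proportional to $(1+(K-1)1_B)\nu$ gives
$$\mu(B)/\nu(B)\ge K\,\mu(B')/\nu(B')$$
for intervals $B<B'$ in $J$. Inserting more and more intervals between two fixed ones forces $\mu(B')=0$, contrary to full support. Greatest elements are excluded in the same way. In particular, (c) covers the contamination class $\{(1-\varepsilon)\nu+\varepsilon\lambda:\lambda\text{ any prior}\}$, which violates the upper bound in (N).

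**Remark 3.4.** The requirement that $w$ not be flat cannot be dropped. Let $\Theta$ be an interval and let $w$ be constant, as when payoffs are measured by regret. By (8) below, $X(T,\cdot)\to w$ uniformly. Hence $V=w>X$ in every nontrivial problem, and learning is complete for every $\mathcal M_0$.

## 4 Two more general theorems

The first theorem needs no parametric structure. Under discrete sampling, write $P=P^\nu$, $E_t=E[\,\cdot\mid\mathcal G_t]$ and $w=w(\theta)$. Define
$$S_t=E_t|w-E_tw|,\qquad \sigma_t^2=\operatorname{Var}_t(w),\qquad R_t=\min_{a}E_t[w-u(a,\theta)].$$
Thus $S_t$ and $\sigma_t$ measure uncertainty about the payoff that DM could attain, and $R_t$ is the Bayesian value of perfect information.

**Theorem 4.1.** *Assume discrete sampling and (N), and suppose that $S_t\to0$ almost surely. Then $\tau^0<\infty$ almost surely on the event where $S_t>0$ for all $t$ and*
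$$\sup_t\frac{\sigma_t}{S_t}<\infty,\qquad\sup_t\frac{S_t}{S_{t+1}}<\infty,\qquad\frac{R_t}{S_t}\to0.$$

The second theorem does not need (N), and it applies at a given parameter value. Assume Brownian sampling with $\Theta$ an interval. Let $I\subset\Theta$ be an interval on which $a^*$ is the only optimal action. Call a nonempty open interval $J\subset I$ a *barrier* in either of two cases:

- $w$ is strictly increasing on $J$, and $\mathcal M_0$ has no least element on $J$;
- $w$ is strictly decreasing on $J$, and $\mathcal M_0$ has no greatest element on $J$.

**Theorem 4.2.** *In this setting, let $\theta\in I$. Suppose that, on each side of $\theta$, either there is a barrier or $I$ contains that endpoint of $\Theta$. Then there are $T,r>0$ such that $V(t,z)=X(t,z)$ whenever $t\ge T$ and $|z/t-\theta|\le r$. Consequently,*
$$P^\theta(\tau^0>t)\le2e^{-r^2t/2}\qquad(t\ge T).$$

Two priors and their mixtures can be enough. With Ellsberg's payoffs on $[-\frac12,\frac12]$, if the likelihood ratio of the two priors is not monotone on $(0,b)$, then DM stops almost surely at every $\theta\ge b$.

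Both proofs start from one observation: DM continues only if the prior that is worst today will remain nearly worst for as long as she samples.

For Theorem 4.1, such a prior would have to stay pessimistic about $w$ at every finer scale of the posterior. Its likelihood ratio against $\nu$ would then move by a fixed amount at each scale, which a bounded martingale cannot keep doing. Counting moves in this way is a standard device in proofs of merging of opinions.

For Theorem 4.2, a maximum principle shows that the prior ceases to be worst somewhere along any path that crosses a barrier. DM would stop there, before the data could change her action. So she has no reason to continue now.

## 5 Proofs

### 5.1 Proof of Theorem 4.1

Fix $M\ge1$. Let $\Gamma$ be the event that $\tau^0=\infty$, that $R_t/S_t\to0$, and that
$$0<\sigma_t\le MS_t,\qquad S_t\le MS_{t+1}\qquad\text{for all }t.$$
It suffices to show that $P(\Gamma)=0$. For a random variable $g$ with values in $[1,k]$, write $E_t^g\xi=E_t[g\xi]/E_tg$.

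**Step 1: an ambiguity premium.** By (N), Lemma 2.1(b) applies to the prior with $g=1+\varepsilon1\{w<x\}$. For rational $x\le E_tw$ it gives
$$V_t\le E_tw+\frac{\varepsilon}{1+\varepsilon}E_t[(w-E_tw)1\{w<x\}].$$
Letting $x\uparrow E_tw$ yields
$$V_t\le E_tw-\alpha S_t,\qquad\alpha=\frac{\varepsilon}{2(1+\varepsilon)}.\tag{4}$$

**Step 2: the worst prior stays nearly worst.** Fix $n\ge1$. For every $a$ and $\mu\in\mathcal M_0$,
$$\mu_n(w-u(a,\cdot))\le kE_n[w-u(a,\theta)].$$
Hence $\inf_\mu\mu_n(w)\le X_n+kR_n$. An essential infimum is the infimum of a countable subfamily. Choosing a member of that subfamily $\mathcal G_n$-measurably, we obtain $g$ with values in $[1,k]$ such that
$$E_n^gw\le X_n+kR_n+S_n/n.$$
(Where $S_n=0$, any prior will do.) On each cell of a countable $\mathcal G_n$-measurable partition, the operators $E_t^g$, $t\ge n$, are those of a single prior in $\mathcal M_0$.

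Let $G_t=E_t^gw-V_t$. By Lemma 2.1(b) and (c), on $\{\tau^0>n\}$ the process $(G_{t\wedge\tau^0})_{t\ge n}$ is a nonnegative supermartingale under the measure proportional to $g\,dP$. It starts at or below $kR_n+S_n/n$. Conditional probabilities under $P$ are at most $k$ times those under this measure.

Fix $\eta>0$ and let $D_n=\{\sup_{t\ge n}G_t\ge\eta S_n\}$. For every $\gamma>0$, the maximal inequality gives
$$P(\Gamma\cap D_n)\le P(\Gamma\cap\{R_n>\gamma S_n\})+\frac{k(k\gamma+1/n)}{\eta}.$$
Therefore
$$P(\Gamma\cap D_n)\to0\qquad(n\to\infty).\tag{5}$$

Put $H_t=E_tg\in[1,k]$. By (4), on $\Gamma\setminus D_n$ we have
$$\frac{\operatorname{Cov}_t(g,w)}{H_t}=E_t^gw-E_tw\le\eta S_n-\alpha S_t\qquad(t\ge n).\tag{6}$$

**Step 3: counting scales.** Fix an integer $N\ge1$, and set
$$\delta=\frac{\alpha}{4k},\qquad\eta=\frac\alpha2\Big(\frac\delta M\Big)^N.$$
Define $\rho_0=n$ and $\rho_{j+1}=\min\{t>\rho_j:S_t\le\delta S_{\rho_j}\}$. These times are almost surely finite, because $S_t\to0$ and $S$ stays at zero once it gets there.

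On $\Gamma$ we have $S_{\rho_j}\ge(\delta/M)^jS_n$. So by (6), for every $j<N$, the event $\Gamma\setminus D_n$ is contained in
$$B_j=\Big\{\operatorname{Cov}_{\rho_j}(g,w)\le-\tfrac\alpha2S_{\rho_j},\quad0<\sigma_{\rho_j}\le MS_{\rho_j}\Big\}\in\mathcal G_{\rho_j}.$$

Let $\Delta_j=H_{\rho_{j+1}}-H_{\rho_j}$. The law of total covariance says
$$\operatorname{Cov}_{\rho_j}(g,w)=E_{\rho_j}[\Delta_j(w-E_{\rho_j}w)]+E_{\rho_j}\operatorname{Cov}_{\rho_{j+1}}(g,w).$$
Since $|\operatorname{Cov}_t(g,w)|\le kS_t$, the last term has absolute value at most $\frac\alpha4S_{\rho_j}$. By Cauchy–Schwarz,
$$E_{\rho_j}\Delta_j^2\ge\Big(\frac{\alpha}{4M}\Big)^2\quad\text{on }B_j.$$
But $H$ is a martingale bounded by $k$, so $\sum_jE\Delta_j^2\le k^2$. Hence
$$N\,P(\Gamma\setminus D_n)\le(4Mk/\alpha)^2.$$
Let $n\to\infty$, using (5), and then let $N\to\infty$. This gives $P(\Gamma)=0$. ∎

### 5.2 Proof of Theorem 4.2

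**Posterior estimates.** For bounded $f$, the function $F(t,z)=\mu_{t,z}(f)$ satisfies
$$F_z=\operatorname{Cov}_{\mu_{t,z}}(f,\vartheta),\qquad F_t+\tfrac12F_{zz}+m^\mu F_z=0.\tag{7}$$
Its first derivatives are bounded uniformly in $\mu$. When $Z$ has drift $b$, the process $F(t,Z_t)$ has drift $(b-m^\mu)F_z$. The posterior variance is $v^\mu=m_z^\mu>0$.

By compactness and common support,
$$p(r)=\inf\{\mu((x-r,x+r)):\mu\in\mathcal M_0,\ x\in\Theta\}>0\qquad(r>0).$$
The posterior $\mu_{t,tx}$ is proportional to $e^{-t(\vartheta-x)^2/2}\mu(d\vartheta)$. For $x\in\Theta$, the total mass of the latter measure lies between $p(r)e^{-r^2t/2}$ and $1$. Hence, for $x,x'\in\Theta$,
$$\mu_{t,tx}(|\vartheta-x|\ge r)\le e^{-3r^2t/8}/p(r/2),\tag{8}$$
$$\mu_{t,tx}(|\vartheta-x'|<r)\ge p(r)e^{-(|x-x'|+r)^2t/2}.\tag{9}$$

So far $\Theta$ could be any compact set. Now let it be an interval. For $x\notin\Theta$, monotonicity of the posterior in $z$ gives (8) with the distance measured from the endpoint of $\Theta$ nearest to $x$.

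Let $x$ range over a compact interval in the interior of $\Theta$. Let $f$ be continuous, and strictly increasing on a neighborhood of that interval. For every $\eta>0$ and all large $t$, uniformly in $x$ and in $\mu,\mu'\in\mathcal M_0$,
$$e^{-\eta t}\le\frac{L^{\mu'}}{L^\mu}(t,tx)\le e^{\eta t},\qquad F_z(t,tx)\ge e^{-\eta t}.\tag{10}$$
The first assertion follows from the bounds on total mass. For the second, write the covariance as
$$\tfrac12\iint(f(\vartheta)-f(\vartheta'))(\vartheta-\vartheta')\,d\mu_{t,tx}\,d\mu_{t,tx}.$$
Pairs inside the neighborhood contribute nonnegatively. By (9), pairs within $r$ of $x+2r$ and $x-2r$, respectively, contribute at least $C_re^{-9r^2t}$ with $C_r>0$. By (8), pairs not inside the neighborhood contribute $O(e^{-\gamma t})$, with $\gamma>0$ independent of $r$. Taking $r$ small proves the claim. In particular, $v^\mu(t,tx)\ge e^{-\eta t}$.

**Lemma 5.1.** *Let $J$ be a bounded open interval and let $J_n\uparrow J$ be compact intervals. Let $t_n\to\infty$ and $\mu_n\to\mu$ weakly. If*
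$$m^{\mu_n}(t_n,t_nx)\le m^{\mu'}(t_n,t_nx)+t_n^{-2}\qquad(x\in J_n),$$
*then $\mu\preceq_J\mu'$. Here $\Theta$ need not be an interval.*

*Proof.* Let $f_n$ and $g_n$ be the densities of $\mu_n*N(0,1/t_n)$ and $\mu'*N(0,1/t_n)$. On $J_n$,
$$(\log(f_n/g_n))'(x)=t_n(m^{\mu_n}-m^{\mu'})(t_n,t_nx)\le1/t_n.$$
So $g_n(x)f_n(y)\le e^{|J|/t_n}f_n(x)g_n(y)$ for $x<y$ in $J_n$. Integrate against a nonnegative continuous function with compact support in $\{(x,y)\in J^2:x<y\}$, and let $n\to\infty$. We obtain $\mu'\otimes\mu\le\mu\otimes\mu'$ on that set. ∎

**Lemma 5.2.** *Let $[x_1,x_2]$ lie in the interior of the interval $\Theta$, let $J'\subset(x_1,x_2)$ be compact, and let $\eta>0$. The following holds for all large $t_1$, uniformly in $\mu,\mu'\in\mathcal M_0$. Put $D=m^\mu-m^{\mu'}$, and suppose that $D(t_1,t_1x)\ge t_1^{-2}$ for some $x\in J'$. Let $\zeta$ be a continuous path on $[t_1,t_2]$ such that $\zeta(s)/s$ stays in $[x_1,x_2]$ and runs from one endpoint to the other. Then $D(s,\zeta(s))\ge e^{-\eta s}$ for some $s\in[t_1,t_2]$.*

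*Proof.* Reflecting $\vartheta$ and $z$ and interchanging $\mu$ and $\mu'$ preserves $D$. So we may assume that the path runs from $x_2$ to $x_1$. Fix $q$ with $x_1<q<\min J'$, and define
$$H(t,z)=\frac1{L^\mu}\int_{\vartheta\ge q}e^{\vartheta z-\vartheta^2t/2}d\mu',\qquad\beta=-\frac{H_z}{v^\mu},\qquad\Lambda=\frac{L^{\mu'}}{L^\mu}.$$
Differentiation gives
$$\beta=\frac\Lambda{v^\mu}\int_{\vartheta\ge q}(m^\mu-\vartheta)\,d\mu'_{t,z}=\frac\Lambda{v^\mu}\Big[D-\int_{\vartheta<q}(m^\mu-\vartheta)\,d\mu'_{t,z}\Big].\tag{11}$$
Thus $\beta\le0$ where $m^\mu\le q$, and $\beta\le\Lambda D/v^\mu$ where $m^\mu\ge q$.

Both $H$ and $m^\mu$ solve the differential equation in (7). So $H_z$ and $v^\mu$ both solve $G_t+\frac12G_{zz}+m^\mu G_z+v^\mu G=0$. Taking their ratio,
$$\beta_t+\tfrac12\beta_{zz}+(m^\mu+v_z^\mu/v^\mu)\beta_z=0.$$

Consider the region $t_1\le s\le t_2$, $z_0\le z\le\zeta(s)$. Choose $z_0$ so negative that it lies below $x_1s$ and that $m^\mu(s,z_0)\le q$ for all these $s$. By the weak maximum principle, $\beta$ attains its maximum over the region on the line $z=z_0$, on the segment $s=t_2$, or on the path. On the first two sets $m^\mu\le q$, so $\beta\le0$. For the segment this follows from (8), since $z\le x_1t_2$ there.

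The point $(t_1,t_1x)$ lies in the region. By (8), (10) and (11), $\beta(t_1,t_1x)\ge e^{-\eta t_1/3}$ for large $t_1$. Hence $\beta(s,\zeta(s))\ge e^{-\eta s/3}$ for some $s$. At that point $m^\mu>q$, so (10) gives $D\ge\beta v^\mu/\Lambda\ge e^{-\eta s}$. ∎

We now prove the theorem. The time $T$ is increased finitely many times, always independently of the priors.

**Step 1: the zones.** Choose a barrier on each side of $\theta$ that has one. For a chosen barrier $J$, let $\pm$ be the sign of the monotonicity of $w$ on $J$. There is a compact interval $J'\subset J$ such that, for every $t\ge T$ and $\mu\in\mathcal M_0$,
$$\pm(m^\mu-m^{\mu'})(t,tx)\ge t^{-2}\quad\text{for some }\mu'\in\mathcal M_0\text{ and }x\in J'.\tag{12}$$
Otherwise, compactness of $\mathcal M_0$ and Lemma 5.1, or its mirror image, would produce the extreme element that a barrier lacks.

Choose a *zone* $[x_1,x_2]\subset J$ with $J'$ in its interior. Let $I_{\rm in}$ be the closed interval between the inner endpoints of the zones, and $I_{\rm out}$ the closed interval between their outer endpoints. On a side without a barrier, extend both to infinity. Then $\theta$ is interior to $I_{\rm in}$.

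The set $I_{\rm out}\cap\Theta$ is a compact subset of $I$, so $a^*$ is optimal by a positive margin on a neighborhood of it in $\Theta$. Write $F^\mu(s,z)=\mu_{s,z}(u(a^*,\cdot))$. By (8) and Lemma 2.1(b), there is $\gamma>0$ such that
$$X=\min_{\mu'}F^{\mu'}\le F^\mu,\qquad V\le F^\mu+e^{-\gamma s}\tag{13}$$
for all $\mu$, all $s\ge T$, and all $z/s$ in a neighborhood of $I_{\rm out}$. Put $\eta=\gamma/5$.

**Step 2: a local bound.** Suppose that $s\ge T$, that $z/s$ is in a zone, and that $\pm(m^\mu-m^{\mu'})(s,z)\ge e^{-\eta s}$. We claim that $V(s,z)\le F^\mu(s,z)$.

Let $\delta$ be a sufficiently small constant multiple of $e^{-\eta s}$. On the box $s\le s'\le s+\delta^2$, $|z'-z|\le\delta$, the derivative bounds and (10) give
$$\pm(m^\mu-m^{\mu'})\ge\tfrac12e^{-\eta s},\qquad\pm F_z^\mu\ge e^{-\eta s}.$$
Under $P^{\mu'}$, the drift of $F^\mu$ in the box is therefore at most $-\frac12e^{-2\eta s}$. Define
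$$\Psi(s',z')=F^\mu(s',z')+e^{-\gamma s}\delta^{-2}\big[(z'-z)^2+s'-s\big].$$
The added term has drift $O(e^{-3\eta s})$, so $\Psi$ is a supermartingale in the box.

By (13), $\Psi\ge V$ at the exit time from the box, and also at $\tau^0$ if that comes first. Lemma 2.1(c) now gives $V(s,z)\le\Psi(s,z)=F^\mu(s,z)$.

**Step 3: conclusion.** Start from $(t,z)$ with $t\ge T$ and $z/t\in I_{\rm in}$. Choose $\mu$ with $F^\mu(t,z)=X(t,z)$. Let $\rho$ be the first entrance time into the closed set $\{V\le F^\mu\}$.

If $Z_s/s$ reaches the boundary of $I_{\rm out}$, it has crossed a zone. By (12), Lemma 5.2 and Step 2, the time $\rho$ has occurred by then. (For a decreasing barrier, apply the lemma to the pair $(\mu',\mu)$.) So before $\rho$ we have $Z_s/s\in I_{\rm out}$ and $X\le F^\mu<V$. In particular, $\rho\le\tau^0$.

Since $F^\mu$ is a $P^\mu$-martingale, Lemma 2.1(c) and (13) give, for every $T'>t$,
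$$(V-F^\mu)(t,z)\le E^\mu\big[(V-F^\mu)(\rho\wedge T',Z_{\rho\wedge T'})\big]\le e^{-\gamma T'}.$$
Letting $T'\to\infty$ shows that $V(t,z)=X(t,z)$. The bound on $P^\theta(\tau^0>t)$ is the Gaussian tail bound for $Z_t/t-\theta$. ∎

### 5.3 Proof of Lemma 2.1

We use the following facts about a finite horizon $T$.

- Lower conditional expectations with respect to $\mathcal P_0$ can be iterated at stopping times, and the formula defining $V^{c,T}$ holds at stopping times.
- Let $\tau^{c,T}$ be the first time that $V^{c,T}=X$. Up to $\tau^{c,T}$, the process $V_t^{c,T}-ct$ is a submartingale under every $Q\in\mathcal P_0$.
- Under Brownian sampling, $V^{c,T}$ is a continuous function of $(t,z)$.

In discrete time these follow by backward induction (Riedel 2009). For Brownian sampling, see El Karoui et al. (1997, §§7–8) and Cheng and Riedel (2013). The relevant reflected backward equation has the bounded continuous obstacle $X$ and the driver $p\mapsto\min(\underline mp,\overline mp)-c$, which is concave and uniformly Lipschitz.

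As $T\uparrow\infty$, $V^{c,T}$ increases to $V^c$, which is therefore lower semicontinuous in the Brownian case. Since $V^{0,T}-cT\le V^{c,T}\le V^{0,T}$, we also have $V^c\uparrow V$ as $c\downarrow0$. Entrance times into decreasing closed sets increase to the entrance time into their intersection. Hence $\tau^{c,T}\uparrow\tau^c$ and $\tau^c\uparrow\tau^0$.

**(a)** Let $c>0$ and write $U(\xi)=\inf_QE^Q\xi$. For every $Q$,
$$V_0^{c,T}\le E^Q[X_{\tau^{c,T}}-c\tau^{c,T}].$$
Letting $T\to\infty$ gives $E^Q\tau^c\le2\|u\|_\infty/c$ and $U(X_{\tau^c}-c\tau^c)\ge V_0^c$.

Now let $\tau$ be any admissible stopping time, and put $\rho=\tau\wedge\tau^0\wedge T$. Then
$$U(X_\tau-c\tau)+c\,U(\tau\wedge T-\rho)-O(1/T)\le U(X_{\tau\wedge T}-c\rho)\le U(X_\rho-c\rho)\le V_0^c.$$
The first inequality uses Markov's inequality and the superadditivity of $U$. The second follows by conditioning at $\rho$, because $V_\rho^{0,T}=X_\rho$ on $\{\rho<\tau\wedge T\}$.

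It follows that $\tau^c$ is optimal. If $\tau$ is optimal too, then $U(\tau\wedge T-\rho)=0$ for every $T$, since this quantity is nonnegative and nondecreasing in $T$. For a fixed $\mu$, the densities $dP^\mu/dQ$ on $\mathcal G_T$ are bounded in $L^2(Q)$ uniformly in $Q$. So Cauchy–Schwarz gives $\tau\wedge T=\rho$ almost surely for every $T$, that is, $\tau\le\tau^0$.

**(b)** Stopping at once gives $V_t\ge X_t$. For the upper bound, evaluate any stopping time under $P^\mu$, and use that $X$ lies below the martingale $\mu_t(w)$.

**(c)** In discrete time, backward induction gives $V_t\le\max\{X_t,E^\mu[V_{t+1}\mid\mathcal G_t]\}$, which implies the claim.

In the Brownian case, put $\rho_T=\rho\wedge\tau^{0,T}$. Then $V^{0,T}(t,z)\le E^QV^{0,T}_{\rho_T}$. On each path, either $\rho_T=\rho$ for large $T$, or $\rho_T\uparrow\rho$ and $V_{\rho_T}^{0,T}=X_{\rho_T}\to X_\rho$. In both cases $\limsup_TV^{0,T}_{\rho_T}\le V_\rho$. Fatou's lemma completes the proof. ∎

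### 5.4 Proofs for the applications

**Proof of Theorem 3.1.** (i) Since $w$ is Lipschitz, (R) gives $S_t\le\sigma_t=O(t^{-1/2})$ almost surely.

Let $\theta$ be an interior point at which $w$ has a gradient $\xi\neq0$. If $a$ is optimal at $\theta$, then $w-u(a,\cdot)$ has a minimum there, so $\nabla_\theta u(a,\theta)=\xi$. By compactness and (S), $\nabla_\theta u(a',\theta'')\to\xi$ as $\theta',\theta''\to\theta$, uniformly over actions $a'$ that are optimal at $\theta'$.

Let $a_t$ be optimal at $\hat\theta_t$ and let $a'$ be optimal at $\vartheta$. Then
$$u(a_t,\vartheta)-u(a_t,\hat\theta_t)\le w(\vartheta)-w(\hat\theta_t)\le u(a',\vartheta)-u(a',\hat\theta_t).$$
Each outer term equals $\xi\cdot(\vartheta-\hat\theta_t)$ plus a remainder. The remainder is always $O(|\vartheta-\hat\theta_t|)$, and it is $o(|\vartheta-\hat\theta_t|)$ as $\vartheta,\hat\theta_t\to\theta$. By the moment bound in (R), its absolute value has $\nu_t$-mean $o(t^{-1/2})$.

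The middle term minus the left term is $w(\vartheta)-u(a_t,\vartheta)$. Therefore, with $\Sigma$ the limiting covariance matrix,
$$\sqrt t\,R_t\to0,\qquad\sqrt t\,S_t\to\sqrt{2\,\xi^\top\Sigma\xi/\pi}>0.$$
Also $S_t>0$ for all $t$, since zero is absorbing. Theorem 4.1 gives $\tau^0<\infty$ almost surely on $\{\nabla w(\theta)\ne0\}$, and Fubini's theorem gives (i).

(ii) The process $R_t$ is an infimum of nonnegative martingales, and so is a nonnegative supermartingale. It is strictly positive, because the minimum over $A$ is attained and $\nu_t$ is equivalent to $\nu$. An optimal $\tau$ satisfies $\tau\le\tau^0$. The expected regret is thus at least
$$ER_\tau\ge E[R_{\tau^0}1\{\tau^0<\infty\}]>0.\qquad∎$$

**Proof of Theorem 3.2.** The smallest posterior mean $x$ solves $\inf_g\nu_t((\vartheta-x)g)=0$. The infimum is attained at $g=1+(K-1)1\{\vartheta<x\}$. Substituting $x=s_t(Y_t-\kappa)$ gives (2), as in DeRobertis and Hartigan (1981). The largest mean is symmetric.

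The right side of (3) minus the left side has derivative $(y-\kappa)\phi(y-2\kappa)$. It is negative at $0$ and has a positive limit at infinity. So it has a unique positive root, which exceeds $\kappa$.

Put $C=\kappa/\phi(y^*-2\kappa)$ and define
$$f(y)=\begin{cases}C\,[\Phi(2\kappa)(|y|-2\kappa)+\psi(|y|-2\kappa)],&|y|<y^*,\\ |y|-\kappa,&|y|\ge y^*.\end{cases}$$
For $0\le y<y^*$,
$$f'=C[\Phi(y-2\kappa)-\Phi(-2\kappa)],\qquad f''=C\phi(y-2\kappa),\qquad f=f''+(y-2\kappa)f'.$$
Thus $f'(0)=0$ and $f(0)>0$. By (3), $f'(y^*-)=1$ and $f(y^*-)=y^*-\kappa$. So $f$ is continuously differentiable and convex, and $f(y)>(|y|-\kappa)^+$ exactly when $|y|<y^*$.

Under any $Q\in\mathcal P_0$, the drift of $Z$ is $s_t(Y_t+\eta_t)$ with $|\eta_t|\le\kappa$. Itô's formula gives
$$d(s_tf(Y_t))=\tfrac12s_t^3\big[f''+(Y_t+2\eta_t)f'-f\big]dt+s_t^2f'\,dW_t.$$
For $|Y_t|<y^*$, the bracket equals $2(\kappa|f'|+\eta_tf')\ge0$.

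Let $Q^*$ be the law with $\eta_t=-\kappa\operatorname{sgn}Y_t$. Under $Q^*$ the bracket is $0$ for $|Y_t|<y^*$ and $-\kappa$ for $|Y_t|>y^*$. So $s_tf(Y_t)$ is a nonnegative $Q^*$-supermartingale that dominates $X_t$. No stopping time is therefore worth more than $s_tf(Y_t)$.

Conversely, let $\tau$ be the first time from $t$ on at which $|Y|\ge y^*$. Up to $\tau$, the process is a submartingale under every $Q$. Hence
$$E^Q[X_{\tau\wedge T}\mid\mathcal G_t]\ge s_tf(Y_t)-s_Tf(y^*).$$
This proves that $V_t=s_tf(Y_t)$ and identifies $\tau^0$. Taking $T=t+c^{-1/2}$ shows that $V^c\uparrow V$ uniformly, so $\tau^c\uparrow\tau^0$.

In the time scale $\log(t+t_0)$, under any $Q$, the process $Y$ has unit volatility and its drift is bounded while $|Y|\le y^*$. So $\tau^0$ is finite, and letting $T\to\infty$ shows that it attains $V_0$. Under $P^\theta$, finiteness follows from the law of large numbers if $\theta\neq0$, and from the law of the iterated logarithm if $\theta=0$.

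Finally, $|Y_{\tau^0}|=y^*>\kappa$, so DM bets on the ambiguous urn. The $\nu$-posterior probability that her color is wrong is $1-\Phi(y^*)$. ∎

**Proof of Theorem 3.3.**

*Sufficiency in (a) and (b).* Fix $(t,z)$ and an action $a$ that attains $X(t,z)$. Let $F(s,z')=\min_\mu\mu_{s,z'}(u(a,\cdot))$.

If $u(a,\cdot)$ is nondecreasing and a least prior exists, that prior attains both $F$ and $\underline m$ everywhere. Since $F_z\ge0$, (7) shows that $F$ is a submartingale under every $Q$. The same holds for a nonincreasing payoff and a greatest prior, and for any payoff if there is only one prior.

In a nontrivial problem, $a$ is suboptimal at some $\theta'$. By (8), for large $T$ we have $X(T,\cdot)>F(T,\cdot)$ near $T\theta'$. Drifts are bounded, so Girsanov's theorem gives
$$V(t,z)\ge F(t,z)+\inf_QE^Q[(X-F)(T,Z_T)]>X(t,z).$$
Thus learning is complete. If $\Theta$ has two points, every payoff is monotone and both extreme priors exist.

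*Necessity in (a) and (b).* Let $f$ be continuous and nonconstant. For small $\delta>0$, the problem with the two payoffs $f$ and $\min f+\delta$ is nontrivial. It is monotone if $f$ is, and it has $w\le f+\delta$. Suppose that learning is complete in all these problems.

Let $\mu$ minimize $\mu(f)$ over $\mathcal M_0$, and put $F(t,z)=\mu_{t,z}(f)$. By Lemma 2.1, for all $Q$ and $T$,
$$F(0,0)\le V(0,0)\le E^QV(T,Z_T)\le E^QF(T,Z_T)+\delta.$$
Letting $\delta\to0$ and using (7) gives $E^Q\int_0^T(b_t-m^\mu)F_z\,dt\ge0$.

Take $b=m^{\mu'}$ on the open set where $(m^{\mu'}-m^\mu)F_z<0$, and $b=m^\mu$ elsewhere. Since $Z_t$ has a positive density, that set must be empty. Thus
$$(m^{\mu'}-m^\mu)F_z\ge0\quad\text{everywhere, for every }\mu'\in\mathcal M_0.\tag{14}$$

For $f(\vartheta)=\vartheta$ we have $F_z>0$. Then (14) and Lemma 5.1, with $J\supset\Theta$, give a least element $\underline\mu$. Likewise $f(\vartheta)=-\vartheta$ gives a greatest element $\overline\mu$. This proves (b).

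For (a), suppose that some $\theta_1\in\Theta$ lies strictly between $\min\Theta$ and $\max\Theta$, and take $f(\vartheta)=|\vartheta-\theta_1|$. By (8), for large $t$ the function $F_z(t,\cdot)$ is positive on one interval and negative on another.

On the first interval, (14) forces $m^\mu=m^{\underline\mu}$. Since $m^\mu=\partial_z\log L^\mu$, analyticity and uniqueness of Laplace transforms give $\mu=\underline\mu$. The second interval gives $\mu=\overline\mu$. So $\mathcal M_0$ is a singleton.

*Sufficiency in (c).* A regular $\theta$ has a barrier on each side, so Theorem 4.2 applies.

*Necessity in (c).* Suppose that $\mu$ is least on $J$. The case of a greatest element is symmetric. Choose $x_1<x_2<\theta_0<x_3$ in $J$. For $0<\alpha\le1$, consider the two payoffs
$$\alpha\vartheta-(\vartheta-\theta_0)^+\qquad\text{and}\qquad\alpha\vartheta-(\theta_0-\vartheta)^+.$$
Here $w(\vartheta)=\alpha\vartheta$, and every interior $\theta\ne\theta_0$ is regular. By (8), $X(T,\cdot)-\alpha\underline m(T,\cdot)\to0$ uniformly. Therefore
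$$V(t,z)\ge\alpha\limsup_{T\to\infty}\inf_QE^Q\underline m(T,Z_T)\ge\alpha\min\Theta.\tag{15}$$
Below, $C$ and $\gamma$ are positive constants that do not depend on $\alpha$.

Let $\lambda$ be $\mu$ conditioned on $\{\vartheta\le x_3\}$, and let $j=\inf J$. When $z\ge x_1s$, (8) shows that every posterior gives mass at most $Ce^{-\gamma s}$ to $\{\vartheta\le j\}$. Its conditional mean on $\{\vartheta>j\}$ is at least its conditional mean on $(j,x_3]$. That is at least the corresponding mean under $\mu$, which is at least $m^\lambda$. Hence
$$\underline m(s,z)\ge m^\lambda(s,z)-Ce^{-\gamma s}\qquad(z\ge x_1s).\tag{16}$$

Let $\ell$ be the length of $\Theta$, and put
$$\Psi(s,z)=\lambda_{s,z}\big(\vartheta-2\ell\,1\{\vartheta\le x_2\}\big).$$
Then $0\le\Psi_z\le C$. Start at a large time $t$ with $z>x_1t$, and let $\rho=\inf\{s:Z_s\le x_1s\}$. By (7) and (16), under every $Q$ the drift of $\Psi$ before $\rho$ is at least $-Ce^{-\gamma s}$.

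Before $\rho$ we have $\Psi\le\underline m+Ce^{-\gamma s}$. At $\rho$, (8) gives $\lambda_{s,z}(\vartheta\le x_2)\ge\frac12$, so $\Psi\le\min\Theta$. It follows that
$$E^Q\underline m(T,Z_T)\ge\Psi(t,z)-Ce^{-\gamma t}\qquad(T\ge t).$$
By (8) and (15), for large $t$ and $z/t$ in a fixed neighborhood of $\theta_0$,
$$V(t,z)\ge\alpha m^\mu(t,z)-Ce^{-\gamma t}.$$
On the other hand, if $r$ is small and $|z/t-\theta_0|\le r$, then (9) with $x'=\theta_0\pm2r$ gives
$$X(t,z)\le\alpha m^\mu(t,z)-r\,p(r)e^{-8r^2t}.$$
Take $r$ so small that $8r^2<\gamma$. Then $V>X$ on the cone $\{t\ge T_1,\ |z/t-\theta_0|\le r\}$, for some $T_1$ independent of $\alpha$.

Fix $\theta$ with $0<|\theta-\theta_0|<r$. Increase $T_1$ and choose $z_1$ so that, with $P^\theta$-probability at least $\frac12$, the path stays in $[-z_1,z_1]$ up to $T_1$ and in the cone afterwards. On $[0,T_1]\times[-z_1,z_1]$ we have $X\le\alpha\max\Theta-\delta_0$, for some $\delta_0>0$ independent of $\alpha$. By (15), $V>X$ there too when $\alpha$ is small. Hence $P^\theta(\tau^0=\infty)\ge\frac12$ at the regular point $\theta$. ∎
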